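# A Short Finite-Time Analysis of Periodic Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning can diverge when it is combined with linear function approximation. Periodic regularized Q-learning (PRQ), proposed by Yang, Lim, and Lee (2026), prevents this with a ridge penalty and a periodically frozen target. We give a short, self-contained proof of their finite-time convergence theorem. We first choose a norm on the parameter space in which regularized projected value iteration contracts. We then control the sampling noise by completing a square, and finish with the triangle inequality. Under i.i.d. sampling, the proof covers every step size allowed by the original theorem and removes a condition number from the sample complexity. One more lemma treats Markovian sampling. In that setting the original bound needs a correction, and we prove a corrected version.

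## 1 Introduction

Q-learning (Watkins and Dayan, 1992) underlies many of the successes of deep reinforcement learning (RL), including deep Q-networks (Mnih et al., 2015). Its tabular form is well understood, but even linear features can make it unstable (Baird, 1995). Two common remedies are to regularize the update and to hold the bootstrapping target fixed for many steps. Yang et al. (2026) combined them in *periodic regularized Q-learning* (PRQ). Their main theorem states that PRQ reaches mean squared error $\epsilon$ after $\tilde{\mathcal O}(1/\epsilon)$ samples, with no projection or truncation of the iterates.

Their proof measures progress within a period by the optimality gap of a regularized loss, and progress across periods by a squared sup-norm error. Much of its length comes from converting between these two quantities and from bounding the second moment of the stochastic gradient in terms of both. In this paper we show that these steps can be avoided. We work only with distances between parameters, and we bound the variance of the gradient, to which the regularizer contributes nothing. The analysis of a period then takes two displayed inequalities.

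### 1.1 Related works

**Regularized methods.** Zhang et al. (2021) obtained asymptotic convergence from a target network, ridge regularization and projections. Lim and Lee (2024) studied the regularized projection and gave conditions under which its composition with the Bellman operator contracts in the sup norm. The algorithm and the main theorem considered here are due to Yang et al. (2026), whose proof is the only earlier one we know.

**Target-based update.** Lee and He (2020) analyzed tabular periodic Q-learning as inexact value iteration (Bertsekas and Tsitsiklis, 1996). Chen et al. (2023) took this view for linear features with truncated targets. The arguments closest to ours are the tabular analyses of Weissmann et al. (2026) and Wille et al. (2026). They track a squared distance in the inner loop, apply the triangle inequality in the outer loop, and absorb part of the inner error into the contraction margin. We follow this outline. To use it with features and a ridge penalty, we add the norm of Lemma 3.1 and the variance estimate (9).

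**Stochastic approximation.** Distance recursions for stochastic gradient descent are standard (Moulines and Bach, 2011; Needell et al., 2016). So is correcting a Lyapunov function by a solution of Poisson's equation (Benveniste et al., 1990; Kushner and Yin, 2003). We use the same hitting-time solution as Yang et al. (2026), who follow Haque and Maguluri (2024). Our lower-bound example rests on overestimation by the maximum, the mechanism Li et al. (2024) used for ordinary Q-learning. Our proofs do not invoke any result from these works.

### 1.2 Contributions

1. We prove the main theorem of Yang et al. (2026, Theorem 6.4) from three short statements: Lemma 3.1, Proposition 5.1 and Lemma 5.2.
2. The same proof allows larger step sizes, which saves a condition number in the period length. It also removes a factor $\log(1/\epsilon)$ from the period length.
3. We treat Markovian observations by replacing only the inner-loop lemma. The resulting bound has one more power of the effective horizon than their Theorem 6.5, and an example shows that this power is needed.

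## 2 Preliminaries and notations

**Markov decision process.** Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $\mathcal P$ a transition kernel, and $\gamma\in(0,1)$ a discount factor. The reward is $r(s,a,s')$, and $R_{\max}:=\max|r|$. The Bellman operator

$$
(\mathcal TQ)(s,a):=\sum_{s'}\mathcal P(s'\mid s,a)\Big(r(s,a,s')+\gamma\max_{b}Q(s',b)\Big)
$$

satisfies $\|\mathcal TQ-\mathcal TQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$.

**Notations.** The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^h$. Let $d$ be a distribution on $\mathcal S\times\mathcal A$, let $D:=\operatorname{diag}(d)$, and let $\eta\ge0$. We set

$$
A:=\Phi^\top D\Phi+\eta I,\qquad \mu_\eta:=\lambda_{\min}(A),\qquad l_\eta:=\lambda_{\max}(A).
$$

The regularized projection is $\Gamma_\eta:=\Phi A^{-1}\Phi^\top D$, and $\rho:=\gamma\|\Gamma_\eta\|_\infty$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbol $\tilde{\mathcal O}$ hides logarithmic factors. The following assumption is in force throughout.

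**Assumption 2.1.** $\|\Phi\|_\infty\le1$, $\mu_\eta>0$ and $\rho<1$.

Yang et al. (2026) state the first condition, and their bounds presuppose the other two. The first condition gives $\|\phi(s,a)\|_2\le1$. Hence $\|\Phi x\|_\infty\le\|x\|_2$ and $\mu_\eta\le l_\eta\le1+\eta$.

## 3 Regularized projected value iteration

In terms of parameters, regularized projected value iteration repeatedly applies the map

$$
F(\theta):=A^{-1}\Phi^\top D\,\mathcal T\Phi\theta .
$$

Contraction of $F$ is naturally measured by $\|\Phi x\|_\infty$, whereas gradient steps are naturally measured by $\|x\|_2$. We combine the two in a single norm. Define

$$
c:=\frac{\min\{1,\mu_\eta\}}2,\qquad \delta:=\frac{1-\rho}4,\qquad \|x\|_*:=\max\{\|\Phi x\|_\infty,\ c\|x\|_2\},
$$

so that

$$
c\|x\|_2\le\|x\|_*\le\|x\|_2. \tag{1}
$$

**Lemma 3.1.** For all $x,x'\in\mathbb R^h$,

$$
\|F(x)-F(x')\|_*\le(1-2\delta)\|x-x'\|_* .
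$$

See Appendix A.1 for the proof. In particular, $F$ has a unique fixed point $\theta^*_\eta$, the solution of the regularized projected Bellman equation $A\theta=\Phi^\top D\,\mathcal T\Phi\theta$.

## 4 Periodic regularized Q-learning

PRQ approximates each application of $F$ by $K$ stochastic gradient steps. For a target parameter $\theta'$ and an observation $o=(s,a,s')$, write

$$
\phi:=\phi(s,a),\qquad y:=r(s,a,s')+\gamma\max_b\phi(s',b)^\top\theta',\qquad g(\theta,\theta';o):=(\phi^\top\theta-y)\phi+\eta\theta .
$$

The algorithm starts from a deterministic $\theta_{0,K}$ and uses a step size $\alpha>0$. In period $t\ge1$ it sets $\theta_{t,0}:=\theta_{t-1,K}$ and computes

$$
\theta_{t,k+1}:=\theta_{t,k}-\alpha\, g(\theta_{t,k},\theta_{t,0};o_{t,k}),\qquad 0\le k<K .
$$

If $(s,a)\sim d$ and $s'\sim\mathcal P(\cdot\mid s,a)$, the definitions give

$$
\mathbb E[y\phi]=AF(\theta'),\qquad \mathbb E[g(\theta,\theta';o)]=A\big(\theta-F(\theta')\big). \tag{2}
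$$

We denote the inner-loop error by $e_{t,k}:=\theta_{t,k}-F(\theta_{t,0})$. The symbol $\mathbb E_t$ denotes expectation conditional on everything observed before period $t$.

## 5 Main theoretical result

We first reduce convergence to an estimate for a single period. We then establish that estimate under each observation model.

### 5.1 Outer loop decomposition

**Proposition 5.1.** Let $\epsilon>0$, and suppose that every period satisfies

$$
\big(\mathbb E_t\|e_{t,K}\|_2^2\big)^{1/2}\le2\exp(-\alpha\mu_\eta K/2)\,\|e_{t,0}\|_2+\frac\delta2\Big(\sqrt\epsilon+\|\theta_{t,0}-\theta^*_\eta\|_*\Big). \tag{3}
$$

Then $\mathbb E\|\Phi(\theta_{t,K}-\theta^*_\eta)\|_\infty^2\le\epsilon$ whenever

$$
K\ge\frac2{\alpha\mu_\eta}\ln\frac8{c\delta},\qquad t\ge\frac1\delta\ln\frac{2\|\theta_{0,K}-\theta^*_\eta\|_2}{\sqrt\epsilon}. \tag{4}
$$

The proof, in Appendix A.2, makes no use of how the observations are generated.

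### 5.2 i.i.d. observation model

Here the observations are independent, with $(s,a)\sim d$ and $s'\sim\mathcal P(\cdot\mid s,a)$. Let

$$
M:=R_{\max}+\gamma\|\Phi\theta^*_\eta\|_\infty\le R_{\max}+\|\theta^*_\eta\|_2 .
$$

**Lemma 5.2.** If $\alpha\le1/(1+l_\eta)$, then

$$
\big(\mathbb E_t\|e_{t,K}\|_2^2\big)^{1/2}\le\exp(-\alpha\mu_\eta K/2)\,\|e_{t,0}\|_2+\sqrt{\frac\alpha{\mu_\eta}}\Big(M+\gamma\|\theta_{t,0}-\theta^*_\eta\|_*\Big).
$$

**Theorem 5.3.** Let $\epsilon>0$ and

$$
\alpha\le\min\left\{\frac1{1+l_\eta},\ \frac{\mu_\eta(1-\rho)^2}{64\max\{\gamma^2,M^2/\epsilon\}}\right\}. \tag{5}
$$

Then $\mathbb E\|\Phi(\theta_{t,K}-\theta^*_\eta)\|_\infty^2\le\epsilon$ for all $K$ and $t$ satisfying (4). In particular, for small $\epsilon$ and the largest step size in (5), it suffices to take

$$
K=\tilde{\mathcal O}\left(\frac{M^2}{\epsilon\,\mu_\eta^2(1-\rho)^2}\right),\qquad t=\tilde{\mathcal O}\left(\frac1{1-\rho}\right).
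$$

Both proofs are in Appendix B. Here and below, "small $\epsilon$" means that the step-size constraint containing $\epsilon$ is the active one.

We now recover the original theorem. Its thresholds $\bar\alpha_1,\dots,\bar\alpha_4$ and its noise constant $g_{3,\eta}$ are recalled in Appendix B.3, where the corollary is proved.

**Corollary 5.4** (Theorem 6.4 of Yang et al., 2026). Every $\alpha\le\bar\alpha:=\min_i\bar\alpha_i$ satisfies (5), and therefore achieves accuracy $\epsilon$ under (4). For small $\epsilon$ and $\alpha$ of order $\bar\alpha$, it suffices to take

$$
K=\tilde{\mathcal O}\left(\frac{l_\eta\,g_{3,\eta}}{\epsilon\,\mu_\eta^3(1-\gamma\|\Gamma_\eta\|_\infty)^2}\right),\qquad t=\tilde{\mathcal O}\left(\frac1{1-\gamma\|\Gamma_\eta\|_\infty}\right). \tag{6}
$$

Yang et al. (2026, Appendix G.2) arrive at (6) with the same choice of step size. Their displayed theorem abbreviates it by omitting logarithms and writing $g_{3,\eta}$ as $\mathcal O(\|\theta^*_\eta\|_2^2)$.

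The total sample complexity given by Theorem 5.3 is

$$
tK=\tilde{\mathcal O}\left(\frac{M^2}{\epsilon\,\mu_\eta^2(1-\rho)^3}\right).
$$

Since $M^2\le g_{3,\eta}/8$, this improves on (6) by at least the condition number $l_\eta/\mu_\eta$. Moreover, the logarithm in the period length in (4) does not involve $\epsilon$. Table 1 compares the two arguments.

*Table 1. The two proofs under i.i.d. observations.*

| | Yang et al. (2026) | This paper |
|---|---|---|
| Inner-loop quantity | loss gap | distance to $F(\theta_{t,0})$ |
| Inner-loop tools | descent lemma, Polyak–Łojasiewicz inequality | expansion of a square |
| Noise estimate | second moment, split repeatedly around $\theta^*_\eta$ | variance, inequality (9) |
| Link between the loops | quadratic growth, bounds on the initial and optimal losses | norm comparison (1) |
| Outer loop | Young's inequality with a tuned parameter | triangle inequality |
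| Supporting statements | 13 | 3 |

### 5.3 Markovian observation model

Now the observations are consecutive transitions of one trajectory, generated by a fixed behavior policy from an arbitrary initial state. The state-action chain $z_k=(s_k,a_k)$ is irreducible, possibly periodic, and $d$ is its stationary distribution. Fix any pair $\tilde z$ and define

$$
N:=\inf\{n\ge1:z_n=\tilde z\},\qquad \tau:=\max_z\mathbb E[N\mid z_0=z],\qquad \bar M:=R_{\max}+\|\Phi\theta^*_\eta\|_\infty .
$$

Then $1\le\tau<\infty$. The constant $\tau_{\max}$ of Yang et al. (2026) enters their proofs as an upper bound on these expected hitting times.

**Lemma 5.5.** If $\alpha\le\mu_\eta/(34\tau(1+\eta)^2)$, then

$$
\big(\mathbb E_t\|e_{t,K}\|_2^2\big)^{1/2}\le2\exp(-\alpha\mu_\eta K/2)\,\|e_{t,0}\|_2+36\sqrt{\frac{\alpha\tau}{\mu_\eta}}\Big(\bar M+\|\theta_{t,0}-\theta^*_\eta\|_*\Big).
$$

**Theorem 5.6.** Let $\epsilon>0$ and

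$$
\alpha\le\frac{\mu_\eta}\tau\min\left\{\frac1{34(1+\eta)^2},\ \frac{(1-\rho)^2}{288^2\max\{1,\bar M^2/\epsilon\}}\right\}. \tag{7}
$$

Then $\mathbb E\|\Phi(\theta_{t,K}-\theta^*_\eta)\|_\infty^2\le\epsilon$ for all $K$ and $t$ satisfying (4). For small $\epsilon$ and the largest step size in (7), it suffices to take

$$
K=\tilde{\mathcal O}\left(\frac{\tau\bar M^2}{\epsilon\,\mu_\eta^2(1-\rho)^2}\right),\qquad t=\tilde{\mathcal O}\left(\frac1{1-\rho}\right). \tag{8}
$$

**Remark 5.7.** This is a corrected form of Theorem 6.5 of Yang et al. (2026), and we do not claim the bound printed there. The printed period length does not contain $\epsilon$, while the one at the end of their proof scales as $\epsilon^{-1}(1-\rho)^{-1}$. A power of $1-\rho$ is lost in their Appendix H.3, where the coefficient $2(1+\rho^2)/(\mu_\eta(1-\rho^2))$ from their Proposition 6.1 is entered as $(1+\rho^2)/(\mu_\eta\rho^2)$. The next result shows that the second power is necessary when $\alpha K\ge1$, the regime used in both analyses.

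**Proposition 5.8.** For every $\gamma\in(0,1)$ there is an instance with $\rho=\gamma$, $\eta=0$, $\mu_\eta=l_\eta=1/2$, $\tau=4$, $R_{\max}\le2$ and $\theta^*_\eta=(1,1)^\top$ that has the following property under both observation models. Let $\theta_{0,K}=(2,2)^\top$, $\alpha\in(0,1)$ and $\alpha K\ge1$. If $\mathbb E\|\Phi(\theta_{t,K}-\theta^*_\eta)\|_\infty^2\le\epsilon<\gamma^2$ for some $t\ge1$, then

$$
K\ge\frac{\gamma^2}{36\,\epsilon\,(1-\gamma)^2}.
$$

Appendix C contains the proofs for this subsection.

## 6 Conclusion

We derived the finite-time guarantee for PRQ from a contraction in one norm and a mean-square estimate for one period. Under i.i.d. sampling this recovers the theorem of Yang et al. (2026) with a better dependence on the conditioning. Under Markovian sampling only the one-period estimate changes, and the leading term of the sample complexity gains a factor of the expected hitting time.

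# Appendices

Appendix A is common to both observation models. Appendix B completes the i.i.d. analysis, and Appendix C treats the Markovian model. We abbreviate $\mu=\mu_\eta$, $l=l_\eta$ and $\theta^*=\theta^*_\eta$.

## A Proofs for the outer loop

### A.1 Proof of Lemma 3.1

Let $v:=\mathcal T\Phi x-\mathcal T\Phi x'$. Then $\|v\|_\infty\le\gamma\|x-x'\|_*$ and $F(x)-F(x')=A^{-1}\Phi^\top Dv$. The vector $\Phi^\top Dv$ is an average of the vectors $v(s,a)\phi(s,a)$, so its Euclidean norm is at most $\|v\|_\infty$. Therefore

$$
\begin{aligned}
\|\Phi(F(x)-F(x'))\|_\infty&=\|\Gamma_\eta v\|_\infty\le\rho\|x-x'\|_*,\\
c\|F(x)-F(x')\|_2&\le\frac c\mu\|v\|_\infty\le\frac12\|x-x'\|_* .
\end{aligned}
$$

Both $\rho$ and $1/2$ are at most $(1+\rho)/2=1-2\delta$. ∎

### A.2 Proof of Proposition 5.1

Let $\Delta_t:=(\mathbb E\|\theta_{t,K}-\theta^*\|_*^2)^{1/2}$. By (1) and Lemma 3.1,

$$
c\|e_{t,0}\|_2\le\|\theta_{t,0}-\theta^*\|_*+\|F(\theta_{t,0})-\theta^*\|_*\le2\|\theta_{t,0}-\theta^*\|_* .
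$$

By (4), $2\exp(-\alpha\mu K/2)\le c\delta/4$. So the right-hand side of (3) is at most $\delta\|\theta_{t,0}-\theta^*\|_*+\delta\sqrt\epsilon/2$.

Now write $\theta_{t,K}-\theta^*=(F(\theta_{t,0})-\theta^*)+e_{t,K}$. The triangle inequality in $L^2$, Lemma 3.1 and (1) give

$$
\Delta_t\le(1-2\delta)\Delta_{t-1}+\big(\mathbb E\|e_{t,K}\|_2^2\big)^{1/2}\le(1-\delta)\Delta_{t-1}+\frac{\delta\sqrt\epsilon}2 .
$$

Hence $\Delta_t\le\exp(-\delta t)\Delta_0+\sqrt\epsilon/2$, which is at most $\sqrt\epsilon$ by (1) and (4). The claim follows from $\|\Phi x\|_\infty\le\|x\|_*$. ∎

## B Proofs for the i.i.d. observation model

### B.1 Proof of Lemma 5.2

Condition on the past at step $k$ of period $t$. Write $\theta=\theta_{t,k}$, $u=F(\theta_{t,0})$, $e=\theta-u$ and $g=g(\theta,\theta_{t,0};o_{t,k})$. By (2), $\mathbb E[y\phi]=Au$ and $\mathbb Eg=Ae$.

The term $\eta\theta$ is now constant, so $g$ has the same variance as $(\phi^\top\theta-y)\phi$. Using $\|\phi\|_2\le1$ and $\mathbb E[\phi\phi^\top]\preceq A$, and then adding $u^\top Au\ge0$ to complete the square, we get

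$$
\mathbb E\|g-Ae\|_2^2\le\mathbb E(\phi^\top\theta-y)^2\le\theta^\top A\theta-2\theta^\top Au+\mathbb Ey^2\le e^\top Ae+\mathbb Ey^2 . \tag{9}
$$

Since $A^2\preceq lA$ and $\alpha(1+l)\le1$, the next error $e_{t,k+1}=e-\alpha g$ satisfies

$$
\begin{aligned}
\mathbb E\|e-\alpha g\|_2^2&=\|e-\alpha Ae\|_2^2+\alpha^2\,\mathbb E\|g-Ae\|_2^2\\
&\le\|e\|_2^2-\alpha(2-\alpha l-\alpha)\,e^\top Ae+\alpha^2\,\mathbb Ey^2\\
&\le(1-\alpha\mu)\|e\|_2^2+\alpha^2\,\mathbb Ey^2 .
\end{aligned}
$$

Throughout the period, $|y|\le Y:=M+\gamma\|\theta_{t,0}-\theta^*\|_*$. Iterating over $k$ gives $\mathbb E_t\|e_{t,K}\|_2^2\le\exp(-\alpha\mu K)\|e_{t,0}\|_2^2+\alpha Y^2/\mu$. Taking square roots proves the lemma. ∎

### B.2 Proof of Theorem 5.3

The second bound in (5) says that $\sqrt{\alpha/\mu}\,\max\{\gamma,M/\sqrt\epsilon\}\le\delta/2$. Thus Lemma 5.2 implies (3), and Proposition 5.1 applies. The orders of $K$ and $t$ follow by substituting $\alpha$ into (4). ∎

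### B.3 Proof of Corollary 5.4

This subsection only compares constants. Put $\omega:=(1-\rho^2)^2/(1+\rho^2)$. The thresholds of Yang et al. (2026, Appendices D and G.2) are

$$
\bar\alpha_1=\frac2\mu,\qquad \bar\alpha_2=\frac{3\mu}{16\,l(1+\eta)},\qquad \bar\alpha_3=\frac{\mu^2\omega}{16\,l(42+32\eta)\gamma^2},\qquad \bar\alpha_4=\frac{\mu^2\omega\,\epsilon}{32\,l\,g_{3,\eta}},
$$

where

$$
g_{3,\eta}=32(1+\eta)\gamma^2\|\Phi\theta^*\|_\infty^2+16(1+\eta)R_{\max}^2+8\sigma_\eta^2
$$

and $\sigma_\eta^2\ge0$ is a variance term. We have $(1-\rho)^2\le\omega\le2(1-\rho)^2$, $\mu\le l\le1+\eta$ and $g_{3,\eta}\ge8M^2$. Consequently,

$$
\bar\alpha_2\le\frac1{1+l},\qquad \bar\alpha_3\le\frac{\mu(1-\rho)^2}{336\,\gamma^2},\qquad \bar\alpha_4\le\frac{\mu(1-\rho)^2\epsilon}{128\,M^2}.
$$

So $\alpha\le\bar\alpha$ implies (5). For small $\epsilon$ we have $\bar\alpha=\bar\alpha_4$, and substitution into (4) gives (6). ∎

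## C Proofs for the Markovian observation model

### C.1 Proof of Lemma 5.5

**Poisson's equation.** For a real function $f$ of an observation, let $\bar f$ be its stationary mean. Writing $\mathbb E^z$ for expectation given $z_0=z$, define

$$
Hf(z):=\mathbb E^z\sum_{k<N}\big(f(o_k)-\bar f\big).
$$

The map $H$ is linear, and $\|Hf\|_\infty\le2\tau\|f\|_\infty$. Conditioning on the first transition gives

$$
Hf(z)=\mathbb E^z\big[f(o_0)-\bar f+\mathbf 1\{z_1\ne\tilde z\}Hf(z_1)\big].
$$

Averaging this identity over $z\sim d$ shows that $d(\tilde z)Hf(\tilde z)=0$. Irreducibility gives $d(\tilde z)>0$, so the indicator can be dropped:

$$
\mathbb E^z\big[f(o_0)+Hf(z_1)\big]=Hf(z)+\bar f . \tag{10}
$$

**The corrected distance.** Condition on the past before period $t$, and drop the index $t$. Put $\theta':=\theta_{t,0}$, $u:=F(\theta')$ and $L:=1+\eta\ge\mu$. Then

$$
g(u+e,\theta';o)=A_oe+\xi(o),\qquad A_o:=\phi\phi^\top+\eta I,\qquad \xi(o):=g(u,\theta';o),
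$$

with $\|A_o\|_2\le L$. By (2), $\xi$ has stationary mean zero, so it is the centered version of $(\phi^\top u-y)\phi$. Since $\|u-\theta^*\|_*\le\|\theta'-\theta^*\|_*$,

$$
G:=\max_o\|\xi(o)\|_2\le2\big(\|\Phi u\|_\infty+R_{\max}+\|\Phi\theta'\|_\infty\big)\le4\big(\bar M+\|\theta'-\theta^*\|_*\big). \tag{11}
$$

Define

$$
f_k(o):=e_k^\top\big(A_oe_k+\xi(o)\big),\qquad m_k:=L\|e_k\|_2+G,\qquad W_k:=\|e_k\|_2^2-2\alpha\,Hf_k(z_k),
$$

where $H$ acts on $f_k$ with $e_k$ held fixed. Then $\bar f_k=e_k^\top Ae_k\ge\mu\|e_k\|_2^2$, $\|f_k\|_\infty\le m_k^2/L$ and $\|e_{k+1}-e_k\|_2\le\alpha m_k$. Since $\alpha L\le1$, we also have

$$
|f_{k+1}(o)-f_k(o)|=\big|(e_{k+1}-e_k)^\top\big(A_o(e_{k+1}+e_k)+\xi(o)\big)\big|\le\alpha m_k(2m_k+\alpha Lm_k)\le3\alpha m_k^2 . \tag{12}
$$

Let $\nu:=\alpha\tau G^2/\mu$. From $m_k^2\le2L^2\|e_k\|_2^2+2G^2$ and $34\alpha\tau L^2\le\mu$, we obtain

$$
\big|W_k-\|e_k\|_2^2\big|\le\frac{4\alpha\tau m_k^2}L\le\frac14\|e_k\|_2^2+8\nu . \tag{13}
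$$

**Drift.** Expanding the square gives $\|e_{k+1}\|_2^2\le\|e_k\|_2^2-2\alpha f_k(o_k)+\alpha^2m_k^2$. By (12), replacing $f_{k+1}$ with $f_k$ in $W_{k+1}$ changes it by at most $12\tau\alpha^2m_k^2$. Let $\mathcal F_k$ be the history up to and including $z_k$, which determines $e_k$. Applying (10) to $f_k$ yields

$$
\begin{aligned}
\mathbb E[W_{k+1}\mid\mathcal F_k]&\le W_k-2\alpha\mu\|e_k\|_2^2+13\tau\alpha^2m_k^2\\
&\le(1-\alpha\mu)W_k-\alpha\mu\|e_k\|_2^2+17\tau\alpha^2m_k^2\\
&\le(1-\alpha\mu)W_k+34\alpha\mu\nu .
\end{aligned}
$$

The second line uses the first inequality in (13) and $\mu\le L$. The third uses the bound on $m_k^2$ and the step-size condition.

Iterating, and applying (13) at $k=0$ and $k=K$, we get

$$
\frac34\,\mathbb E_t\|e_K\|_2^2\le\frac54\exp(-\alpha\mu K)\|e_0\|_2^2+50\nu .
$$

Thus $(\mathbb E_t\|e_K\|_2^2)^{1/2}\le2\exp(-\alpha\mu K/2)\|e_0\|_2+9\sqrt\nu$, and (11) gives the claim. ∎

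### C.2 Proof of Theorem 5.6

The second bound in (7) says that $36\sqrt{\alpha\tau/\mu}\,\max\{1,\bar M/\sqrt\epsilon\}\le\delta/2$. Thus Lemma 5.5 implies (3), and Proposition 5.1 applies. Substituting $\alpha$ into (4) gives (8). ∎

### C.3 Proof of Proposition 5.8

Take $\mathcal S=\{-1,1\}$, $\mathcal A=\{1,2\}$ and $\eta=0$. Let the transitions, the behavior policy and $d$ be uniform. Let $\phi(s,a)$ be the $a$-th unit vector of $\mathbb R^2$, and let $r(s,a,s')=1-\gamma+s'$. Then $A=I/2$, the matrix $\Gamma_\eta$ averages over the state, and both coordinates of $F(\theta)$ equal $1-\gamma+\gamma\max_b\theta(b)$. The hitting time $N$ is geometric with mean $4$. This gives the stated constants. In both observation models, the pairs $(a_k,s'_k)$ are independent and uniform.

Let $x_t:=\theta_{t,K}-\theta^*$. If action $a$ is drawn $n_a$ times in period $t$, then

$$
x_t(a)=(1-\alpha)^{n_a}x_{t-1}(a)+\big(1-(1-\alpha)^{n_a}\big)\gamma\max_bx_{t-1}(b)+w_a,
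$$

where $w_a$ is a weighted sum of the signs $s'_k$ observed with action $a$.

Condition on $x_{t-1}$ and on the actions in the period. Then $x_t(1)-x_t(2)$ is a constant plus the symmetric variable $S=\sum_kb_ks'_k$, where $|b_k|\ge\alpha(1-\alpha)^{K-1-k}$. Since $\alpha K\ge1$,

$$
\mathbb ES^2\ge\frac{\alpha\big(1-(1-\alpha)^{2K}\big)}{2-\alpha}\ge\frac\alpha3 .
$$

A weighted sum of independent signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality therefore gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt\alpha/3$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. Hence $\mathbb E|x_t(1)-x_t(2)|\ge\sqrt\alpha/3$ for all $t\ge1$.

Put $p_t:=\mathbb E[x_t(1)+x_t(2)]/2$ and $q:=\mathbb E(1-\alpha)^{n_a}\in(0,1)$, which does not depend on $a$. The maximum of two numbers is their mean plus half their distance, so

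$$
p_1=q+(1-q)\gamma\ge\gamma,\qquad p_t\ge q\,p_{t-1}+(1-q)\gamma\Big(p_{t-1}+\frac{\sqrt\alpha}6\Big)\quad(t\ge2).
$$

By induction, $p_t\ge\gamma\min\{1,\sqrt\alpha/(6(1-\gamma))\}$ for all $t\ge1$. Finally, $\mathbb E\|\Phi x_t\|_\infty^2\ge p_t^2$. Accuracy $\epsilon<\gamma^2$ therefore forces $\alpha\le36\epsilon(1-\gamma)^2/\gamma^2$, and the claim follows from $K\ge1/\alpha$. ∎
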